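\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}

\title{Which Stake Distributions Can a Fair Protocol Sustain?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can any proof-of-stake protocol keep stake decentralized when block producers differ in skill, restake their earnings, and plan ahead? We answer this question for all \emph{fair} protocols: roughly, those in which equally skilled producers can each guarantee a pro rata share of the rewards. We assume that block values are private, independent and bounded, and that per-block rewards and transfers are small relative to the initial stakes.
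\begin{enumerate}
\item There is an explicit threshold $x^*$ such that, in every fair protocol, the best producer can with high probability secure a long-run share of at least $x^*$, even against colluding rivals. The threshold is positive exactly when its mean block value exceeds the expected maximum of its rivals' values.
\item With fixed reward multipliers and a unique best producer, $x^*=1$. To first order, no fair protocol can delay that producer's takeover for longer than the plain stake lottery would if every rival had the second-best multiplier.
\item The threshold is tight. If producers maximize their long-run shares, then a stake distribution can be kept in place forever, in an approximate Nash equilibrium of some fair protocol, if and only if the best producer already holds at least $x^*$. The protocol we construct uses the value distributions. We also find the exact threshold for producers who maximize long-run wealth.
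\end{enumerate}
\end{abstract}

\section{Introduction}

\paragraph{Unequal skill compounds.}
Some block producers (BPs) earn more from a block than others, thanks to private order flow or better ways of extracting value (MEV). Bahrani, Garimidi and Roughgarden~\cite{BGR} asked whether this makes centralization inevitable. They found an oligopoly when strategic BPs choose their stakes once, and a monopoly when nonstrategic BPs restake forever. They also gave conditions under which proposer-builder separation (PBS) nearly equalizes the per-block rewards of proposers. They left open what happens when strategy and compounding are both present.

\paragraph{Designing around heterogeneity.}
Those results concern particular rules, and a designer has many others to choose from. Block rights can be auctioned, the proceeds can be burned or shared, and payments can depend on the whole history. For instance, suppose that every proposer offers its slot to the best BP at a price equal to that BP's value. If the offers are accepted, then all coins earn the same expected return. But a forward-looking BP may refuse, since denying income to its rivals raises its own future share. Deciding whether centralization is inevitable therefore requires reasoning about all protocols and all strategies together.

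\paragraph{Goal of this paper.}
We consider arbitrary protocols with bounded, balanced transfers, subject to one economic requirement: if all BPs valued blocks equally, each could guarantee itself its pro rata reward (Definition~\ref{d:fair}). We call such protocols \emph{fair}, and ask:
\begin{enumerate}
\item How much concentration can the best BP force in every fair protocol, and how quickly?
\item Can a fair protocol prevent any concentration beyond that?
\end{enumerate}

\subsection{Overview of Results}

Block values in our model are private, bounded and independent. All earnings are restaked, and the initial stakes are large. Let $\mu$ be the mean value of the best BP, and let $V$ be the highest value among its rivals. Let $y^*$ be the largest fraction $y$ such that $V$ averages at least $\mu$ over its best $y$ fraction of blocks (zero if there is none), and put $x^*=1-y^*$.
\begin{enumerate}
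\item Section~\ref{s:lower} shows that, in every fair protocol, the best BP can with high probability reach a long-run share of $x^*$ from any positive initial share (Theorem~\ref{t:lower}). The reason is that one BP, acting alone, can do as well in any fair protocol as in a stake lottery in which its rivals choose which blocks are theirs. For the fixed multipliers of~\cite{BGR}, this gives a bound on the time to centralization that holds for all fair protocols and has a sharp leading constant (Corollary~\ref{c:speed}).
\item Section~\ref{s:upper} constructs a fair protocol from the value distributions. With high probability, honest play selects the most valuable block in every round and keeps every share nearly constant forever. A lone deviator cannot raise its share appreciably, except that the best BP can climb to $x^*$ (Theorem~\ref{t:upper}).
\end{enumerate}
Together these results determine exactly which stake distributions can be sustained in approximate equilibrium (Theorem~\ref{t:main}). In particular, heterogeneity forces concentration on the best BP if and only if that BP is better on average than the best block of all its rivals combined.

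\subsection{Related Work}

\paragraph{Stake dynamics.}
With equal rewards, shares under the stake lottery are martingales~\cite{RS,Fanti}. With unequal rewards the process is an unbalanced P\'olya urn~\cite{Janson}, and the closest predecessor of our work is the bound on its speed in~\cite[Theorem~4.2]{BGR}. Wang et al.~\cite{Wang} find that restaking by builders amplifies concentration under enshrined PBS. Ferraioli et al.~\cite{Ferraioli} study families of reward policies with public skills, mainly for myopic participants. Kwon et al.~\cite{Kwon} show that full decentralization is out of reach when identities are free. Their concern is equalizing unequal holdings, whereas ours is preserving holdings despite unequal skill.

\paragraph{Mechanisms for block rights.}
Pan et al.~\cite{Pan} characterize truthful Sybil-proof auctions. Burian et al.~\cite{Burian} show that execution tickets can end up with the best extractor. Garimidi et al.~\cite{GNR} design procurement auctions that spread their allocation, and Li et al.~\cite{Li} show that the Tullock contest minimizes concentration among the Sybil-proof members of a two-parameter family. In these works earnings do not compound into stake. Our fairness condition is in the spirit of~\cite{PS} and of the axiomatic characterizations of proportional rewards~\cite{CPR,LS}. We know of no earlier tight bound on long-run concentration over a general class of protocols with heterogeneous forward-looking BPs.

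\paragraph{Techniques.}
Lemma~\ref{l:emulate} is an approachability argument~\cite{Blackwell}, carried out through no-regret learning as in~\cite{ABH}, with Zinkevich's analysis of gradient descent~\cite{Zinkevich}. The function $Q$ below is a rescaled conditional value at risk~\cite{RU}, and appears as ``ideal utility'' in repeated allocation~\cite{BFT}. The payments in step (P4) of our protocol are the sequential expected-externality payments of Cr\'emer and Riordan~\cite{CR} and Cs\'oka~\cite{Csoka}. From the latter we also take the idea of bounding a deviator's payoff through the guarantees of everyone else.

\section{The Basic Model}\label{s:model}

There is a set $I=\{1,\ldots,n\}$ of $n\ge2$ BPs, and there are rounds $t=0,1,\ldots$. During round $t$, BP~$i$ privately learns the value $v_{i,t}\in[1,M]$ of the block it can build, measured in base rewards. This value is drawn from $D_i$, independently across BPs and rounds. The means are $\mu_1\ge\cdots\ge\mu_n$. Point masses give the fixed multipliers of~\cite{BGR}.

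BP~$i$ begins round $t$ with stake $\pi_{i,t}$. The total is $\Pi_t$, the shares are $x_{i,t}=\pi_{i,t}/\Pi_t$, and $\pi_{-i,t}=\Pi_t-\pi_{i,t}$. Initially $\pi_{i,0}=z_iN$, where $z$ is a probability vector with positive entries.

A \emph{protocol} is any randomized, history-dependent procedure that exchanges messages with the BPs in each round, before or after they learn their values. It may know $N$, $z$, the $D_i$'s and who owns each coin, but it learns about current values only through messages. It selects one producer, indicated by $B_{i,t}\in\{0,1\}$, and makes transfers with
\[
\textstyle\sum_i\tau_{i,t}=0,\qquad |\tau_{i,t}|\le K,\qquad \tau_{i,t}\ge-\pi_{i,t}.
\]
BP~$i$ restakes its \emph{income} $v_{i,t}B_{i,t}+\tau_{i,t}$, so that $N+t\le\Pi_t\le N+Mt$. Issuance is counted in the value of the block, and a burn is recorded as a pro rata refund.

We write $\E_t$ for expectation given everything before round $t$. Asymptotic notation refers to $N\to\infty$ with $n,z,M,K$ and the $D_i$'s fixed, and is uniform over protocols and strategies. A strategy is \emph{value-blind} if its messages in each round do not depend on the BP's value in that round.

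\begin{definition}[Fair Protocol]\label{d:fair}
A protocol is \emph{fair} if the following holds for every BP~$i$, price $\theta\in[1,M]$ and length $L\ge1$. At any round $t$ with $\pi_{i,t}\ge KL$, BP~$i$ can adopt a value-blind strategy for the next $L$ rounds such that, whatever the other BPs jointly do,
\begin{equation}\label{e:fair}
\E_t\Big[\sum_{u=t}^{t+L-1}\big(\tau_{i,u}+\theta(B_{i,u}-x_{i,u})\big)\Big]\ge-K\sqrt L.
\end{equation}
We call such a strategy \emph{$\theta$-safe}.
\end{definition}

We consider two objectives. A \emph{share maximizer} has payoff $\E[\liminf_t x_{i,t}]$, and a \emph{wealth maximizer} has payoff $\E[\liminf_t\pi_{i,t}/t]$.

\begin{definition}[Sustainable Distribution]
The distribution $z$ is \emph{sustainable} if there is a $K$ such that, for every $\eps>0$ and all large $N$, some fair protocol has an $\eps$-Nash equilibrium in which $\sup_{i,t}|x_{i,t}-z_i|\le\eps$ with probability at least $1-\eps$.
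\end{definition}

\paragraph{The threshold.}
For nonempty $A\subseteq I$, let $V_A=\max_{i\in A}v_i$ and
\begin{equation}\label{e:Q}
Q_A(y)=\min_{p\in[1,M]}\big\{py+\E(V_A-p)^+\big\},\qquad y\in[0,1].
\end{equation}
This is the value per round that $A$ obtains from its best $y$ fraction of blocks. Indeed, every $\kappa:[1,M]\to[0,1]$ with $\E\kappa(V_A)=y$ satisfies $\E[V_A\kappa(V_A)]\le py+\E(V_A-p)^+$. Equality holds when $\kappa$ is a threshold rule with threshold $p$, randomized at $p$ if necessary. The function $Q_A$ is continuous, concave and nondecreasing, with $Q_A(0)=0$ and $Q_A(y)\ge y\,\E V_A$.

Write $\mu=\mu_1$, $V=V_{I\setminus\{1\}}$, $Q=Q_{I\setminus\{1\}}$ and $\omega=\E V_I$, and define
\[
y^*=\max\{y\in[0,1]:Q(y)\ge\mu y\},\qquad x^*=1-y^*.
\]
By concavity, $Q(y)\ge\mu y$ if and only if $y\le y^*$.

\begin{theorem}[Characterization of Sustainable Distributions]\label{t:main}
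In the model above:
\begin{itemize}
\item[(a)] For share maximizers, $z$ is sustainable if and only if $z_1\ge x^*$.
\item[(b)] For wealth maximizers, $z$ is sustainable if and only if $z_1\ge x^*\mu/\omega$.
\end{itemize}
\end{theorem}

There are three regimes. If $\mu\le\E V$, then $x^*=0$ and every distribution is sustainable. If $V<\mu$ almost surely, then $x^*=1$. Otherwise $0<x^*<1$. For example, if $V$ is uniform on $[1,2]$ and $3/2\le\mu\le2$, then $Q(y)=2y-y^2/2$ and $x^*=2\mu-3$. A BP whose mean is one ninth above $\E V$ can then take a third of the stake under every fair protocol.

\paragraph{Discussion.}
Some restriction on protocols is needed. A permissioned system can ignore stake and select BP~$i$ with probability proportional to $z_i/\mu_i$. To see what fairness asks, suppose that everyone has value $\theta$ and that a round is a finite game. It is then a constant-sum game between $i$ and the rest. By the minimax theorem, either $i$ can guarantee $\theta x_i$, or the rest can jointly guarantee more than their pro rata reward. Fairness says that ganging up does not pay when skills are equal.

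The following protocols are fair for a suitable $K$, with bids capped at $M$.
\begin{enumerate}
\item \emph{The stake lottery, with or without a market for slots such as optional PBS.} It is safe never to trade. Drawing proposers $h$ rounds ahead costs at most $Mh$ in~\eqref{e:fair}.
\item \emph{A mandatory first- or second-price auction whose revenue is burned or paid to a stake-weighted proposer.} It is safe to bid $\theta$. The price is at most $\theta$ if the BP wins, and at least $\theta$ if it loses.
\item \emph{A ticket lottery whose revenue is burned.} It is safe to spend $\theta x_i$. If total spending is $s$, the expected payoff at value $\theta$ is $x_i(\theta^2/s-\theta+s)\ge\theta x_i$.
\end{enumerate}
As in the staking process of~\cite{BGR}, there is no outside capital and no cost of staking.

\section{Centralization in Every Fair Protocol}\label{s:lower}

\subsection{A Benchmark Trajectory}

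Assume in this section that $x^*>0$. Imagine that blocks are divided in proportion to stake, but the rivals pool their skills and take the blocks that suit them best. The mean dynamics are
\begin{equation}\label{e:bench}
a_{t+1}=a_t+\mu\xi_t,\qquad b_{t+1}=b_t+Q(1-\xi_t),\qquad S_t=a_t+b_t,\qquad \xi_t=a_t/S_t.
\end{equation}
We start them from $S_0=N$ and $\xi_0=\min\{z_1,x^*\}$. No fair protocol can hold BP~1 much below this benchmark.

\begin{theorem}[What the Best BP Can Force]\label{t:lower}
Suppose that $x^*>0$. In every fair protocol, BP~1 has a strategy such that, whatever the other BPs jointly do, the following hold with probability $1-o(1)$, where $\delta=O(N^{-1/5})$.
\begin{itemize}
\item[(a)] For all $t$, $\pi_{1,t}\ge(1-\delta)a_t$ and $\pi_{-1,t}\le b_t+\delta a_t$. Hence $x_{1,t}\ge(1-\delta)\xi_t$.
\item[(b)] $\liminf_t x_{1,t}\ge x^*$ and $\liminf_t\pi_{1,t}/t\ge\mu x^*$.
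\end{itemize}
\end{theorem}

Because this is a guarantee, it constrains every equilibrium, regardless of the rivals' objectives. For fixed multipliers it has the following consequence, proved in Appendix~\ref{a:speed}.

\begin{corollary}[Speed of Centralization]\label{c:speed}
Suppose that $v_{i,t}\equiv\mu_i$ for all $i$ and that $\gamma=\mu_2/\mu_1<1$.
\begin{itemize}
\item[(a)] Fix $0<\eps<1-z_1$, and put $\lambda=\frac{(1-z_1)(1-\eps)}{z_1\eps}$ and
\[
T_\eps=N\Big[\frac{z_1}{\mu_1}\big(\lambda^{1/(1-\gamma)}-1\big)+\frac{1-z_1}{\mu_2}\big(\lambda^{\gamma/(1-\gamma)}-1\big)\Big].
\]
In every fair protocol, BP~1 can ensure with probability $1-o(1)$ that $x_{1,t}\ge1-\eps$ for all $t\ge(1+o(1))T_\eps$. If $\mu_2=\cdots=\mu_n$, then with probability $1-o(1)$ the plain lottery takes at least $(1-o(1))T_\eps$ rounds to reach this share.
\item[(b)] Suppose that BP~1 maximizes its expected stake, or its expected share, at a fixed round $T$. In every Nash equilibrium of every fair protocol, uniformly in $T$,
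\[
\E[1-x_{1,T}]\le\frac{1-z_1}{\gamma z_1^{\gamma}}\Big(1+\frac{\mu_1T}{N}\Big)^{-(1-\gamma)}+o(1).
\]
\end{itemize}
\end{corollary}

The exponent $1/(1-\gamma)=\mu_1/(\mu_1-\mu_2)$ is the one in the upper bound of~\cite{BGR} for the nonstrategic lottery. Against a strategic BP, no fair protocol improves it.

\subsection{Emulating the Lottery}

Write $B_t,\tau_t,x_t$ for BP~1's variables. Playing $\mu$-safely protects BP~1's income, but it may let the rivals earn just as much per coin. Playing safely at a lower price limits the rivals' income, but may sacrifice its own. BP~1 can obtain the guarantees for all prices at once. It lowers its price when it has produced more than its share of blocks, and raises it otherwise.

Divide time into epochs $m=m_0,m_0+1,\ldots$, where $m_0=\lceil\sqrt N\rceil$. Epoch $m$ has $m$ rounds and starts at round $t_m$, so $N+t_m=\Theta(m^2)$. In epoch $m$, BP~1 plays a $\theta_m$-safe strategy with $L=m$, starting from $\theta_{m_0}=1$. It then sets
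\[
\theta_{m+1}=\text{the point of $[1,M]$ closest to }\theta_m-\eta_mg_m,
\]
where $\eta_m=m^{-3/2}$ and $g_m=\sum_{u\in\text{epoch }m}(B_u-x_u)$. Let $\sigma$ be the first $t_m$ at which $\pi_{1,t_m}<Km$, or $\infty$ if there is none. From $\sigma$ on, BP~1 plays arbitrarily.

\begin{lemma}[Emulation Lemma]\label{l:emulate}
With probability $1-o(1)$, simultaneously for all finite $t\le\sigma$ and all monotone sequences $(q_u)$ in $[1,M]$,
\[
\sum_{u<t}\big(\tau_u+q_u(B_u-x_u)\big)\ge-O\big((N+t)^{4/5}\big).
\]
\end{lemma}

\begin{proof}
Let $Z_j$ be the sum of $\tau_u+\theta_j(B_u-x_u)$ over epoch $j$ if $t_j<\sigma$, and zero otherwise. Then $|Z_j|\le(K+M)j$, and $\E_{t_j}Z_j\ge-K\sqrt j$ by fairness. By Azuma's inequality, $\sum_{j\le m}(Z_j-\E_{t_j}Z_j)\ge-m^{8/5}$ except with probability $\exp(-\Omega(m^{1/5}))$. By a union bound, with probability $1-o(1)$,
\begin{equation}\label{e:Z}
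\sum_{j\le m}Z_j\ge-O(m^{8/5})\qquad\text{for all }m\ge m_0.
\end{equation}

The rest of the proof is deterministic. Put $\bar q_j=q_{t_j}$ and $d_j=(\theta_j-\bar q_j)^2\le M^2$. Projection onto $[1,M]$ does not increase the distance to $\bar q_j$, so
\[
d_{j+1}\le d_j-2\eta_jg_j(\theta_j-\bar q_j)+\eta_j^2g_j^2+2M|\bar q_{j+1}-\bar q_j|.
\]
Divide by $2\eta_j$ and sum. Since $1/\eta_j$ increases, $|g_j|\le j$, and $(q_u)$ has total variation at most $M$,
\begin{equation}\label{e:regret}
\sum_{j\le m}(\theta_j-\bar q_j)g_j\le\frac{M^2}{2\eta_m}+\frac12\sum_{j\le m}\eta_jj^2+\frac{M^2}{\eta_m}=O(m^{3/2}).
\end{equation}
Subtract~\eqref{e:regret} from~\eqref{e:Z}, summing over the epochs completed by round $t$. Replacing $\bar q_j$ by $q_u$ within these epochs costs at most $mM$, and an incomplete epoch costs $O(\sqrt{N+t})$. Finally, $m^{8/5}=O((N+t)^{4/5})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
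\emph{The benchmark.} Let $f(y)=\mu y-Q(y)$. Since $y^*<1$, we have $f(y^*)=0$, and so $0\le f(y)\le\mu(y-y^*)$ for $y\ge y^*$. From~\eqref{e:bench}, $S_t\ge N+t$, $b_t>0$, and
\[
\xi_{t+1}-\xi_t=\xi_tf(1-\xi_t)/S_{t+1}.
\]
For $N\ge M$, induction gives $\xi_t\le\xi_{t+1}\le x^*$. In particular, $a_t\ge\xi_0(N+t)$.

Let $p_t$ be the smallest minimizer in~\eqref{e:Q} for $Q(1-\xi_t)$. Minimizers are nonincreasing in $y$, so $(p_t)$ is monotone. Also $p_t(1-\xi_t)\le Q(1-\xi_t)\le\mu(1-\xi_t)$, so $p_t\le\mu$.

\emph{Cumulative incomes.} Let $V_u=\max_{j\ne1}v_{j,u}$. Before $\sigma$, BP~1 is value-blind, so $B_u$ is independent of $v_{1,u}$ given the past. Hence
\[
\sum_{u<t}(v_{1,u}-\mu)B_u\qquad\text{and}\qquad\sum_{u<t}\big((V_u-p_u)^+-\E(V-p_u)^+\big),
\]
stopped at $\sigma$, are martingales with bounded increments. By Azuma's inequality and a union bound, with probability $1-o(1)$ both are at most $(N+t)^{4/5}$ in absolute value for all $t\le\sigma$. Assume this event and that of Lemma~\ref{l:emulate}, and let $e_t=C(N+t)^{4/5}$ for a large constant $C$. The lemma with $q_u\equiv\mu$ gives, for $t\le\sigma$,
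\begin{equation}\label{e:own}
\pi_{1,t}\ge a_0+\mu\sum_{u<t}x_u-e_t.
\end{equation}
The rivals' total income in round $u$ is at most
\[
V_u(1-B_u)-\tau_u\le(V_u-q_u)^++q_u(1-x_u)-\big(\tau_u+q_u(B_u-x_u)\big).
\]
So for every monotone $(q_u)$ and $t\le\sigma$, the lemma also gives
\begin{equation}\label{e:rivals}
\pi_{-1,t}\le b_0+\sum_{u<t}\big((V_u-q_u)^++q_u(1-x_u)\big)+e_t.
\end{equation}
Taking $q_u=p_u$ and comparing with~\eqref{e:bench}, we obtain
\begin{equation}\label{e:compare}
a_t-\pi_{1,t}\le\sum_{u<t}\mu(\xi_u-x_u)+e_t,\qquad
\pi_{-1,t}-b_t\le\sum_{u<t}p_u(\xi_u-x_u)+2e_t.
\end{equation}

\emph{Part (a).} Let $\Delta_t=\max\{0,\,a_t-\pi_{1,t},\,\pi_{-1,t}-b_t\}$. The share $x_t$ increases with $\pi_{1,t}$ and decreases with $\pi_{-1,t}$, so $x_t\ge(a_t-\Delta_t)/S_t$. Since $p_u\le\mu$, \eqref{e:compare} yields
\[
\Delta_t\le2e_t+\Gamma_t,\qquad\text{where }\Gamma_t=\sum_{u<t}\mu\Delta_u/S_u.
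\]
Thus $\Gamma_{t+1}\le(1+\mu/S_t)\Gamma_t+2\mu e_t/S_t$, while $a_{t+1}=(1+\mu/S_t)a_t$. It follows that
\[
\frac{\Delta_t}{a_t}\le\frac{2e_t}{a_t}+\sum_{u<t}\frac{2\mu e_u}{S_ua_{u+1}}=O(N^{-1/5})
\]
for all $t\le\sigma$, because the summands are $O((N+u)^{-6/5})$. This is (a) up to time $\sigma$. If $\sigma=t_m$ were finite, it would give $\pi_{1,t_m}=\Omega(m^2)$, which exceeds $Km$ for large $N$. So $\sigma=\infty$.

\emph{Part (b).} Let $\ell=\liminf x_t$, which is positive by (a). By~\eqref{e:own}, $\liminf\pi_{1,t}/t\ge\mu\ell$. Apply~\eqref{e:rivals} and the strong law of large numbers to each constant $q$ in a countable dense subset of $[1,M]$. Outside a null set, this gives $\limsup\pi_{-1,t}/t\le Q(1-\ell)$. Therefore
\[
\ell\ge\frac{\mu\ell}{\mu\ell+Q(1-\ell)}.
\]
As $\ell>0$, this says that $Q(1-\ell)\ge\mu(1-\ell)$, that is, $\ell\ge x^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}, necessity]
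There is nothing to prove if $x^*=0$. Otherwise, in any $\eps$-Nash equilibrium, BP~1 could switch to the strategy of Theorem~\ref{t:lower}. For a share maximizer this gives $\E[\liminf x_{1,t}]\ge x^*-\eps-o(1)$. For a wealth maximizer it gives $\E[\liminf\pi_{1,t}/t]\ge\mu x^*-\eps-o(1)$. Since $\limsup\Pi_t/t\le\omega$ almost surely, the latter implies $\E[\liminf x_{1,t}]\ge x^*\mu/\omega-\eps-o(1)$. An equilibrium that sustains $z$ has $\E[\liminf x_{1,t}]\le z_1+2\eps$. Let $N\to\infty$ and then $\eps\to0$.
\end{proof}

\section{A Fair Protocol That Preserves Decentralization}\label{s:upper}

\subsection{The Pool Protocol}

PBS can fail even when $x^*=0$. Suppose that $k\ge2$ builders with i.i.d.\ continuous values bid as in a one-shot first-price auction, as in~\cite[Section~5]{BGR}, and that the highest bid always wins. The expected winning bid $R$ is less than the expected winning value $\omega$. If everyone restakes, then for a proposer $j$ who never builds, $\pi_{j,t}/\prod_{u<t}(1+R/\Pi_u)$ is a nonnegative martingale. Since $\Pi_t/t\to\omega$, almost surely $x_{j,t}\le t^{-(1-R/\omega)+o(1)}$ as $t\to\infty$. Competition among builders slows the decline of such proposers but does not stop it.

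The following protocol removes the builders' rents. Anyone may opt out and still receive a pro rata share of the blocks, but these are the blocks that the others want least. Set $K=7M$. The protocol keeps a set $A$ of \emph{members}, initially $I$. Each round has four steps.
\begin{itemize}
\item[(P1)] Before values are learned, each member chooses how much of its stake to place \emph{inside} the pool. A member with less than $K$ inside leaves $A$ permanently. All other coins lie in finitely many \emph{outside accounts}, whose owners the protocol need not know. Let $y$ be the fraction of all stake that is inside, and let $s_k$ be the fraction in outside account $k$. If $A$ is empty, run the plain lottery and end the round.
\item[(P2)] After values are learned, each member $j$ submits a sealed bid $\beta_j\in[1,M]$, and each outside account submits a sealed price $\theta_k\in[0,M]$. Accounts with less than $K$ must submit zero. A missing message counts as the lowest allowed one.
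\item[(P3)] Let $\kappa$ be a threshold rule with $\E\kappa(V_A)=y$ and $\E[V_A\kappa(V_A)]=Q_A(y)$, taking $\kappa\equiv1$ if $y=1$. With probability $\kappa(\max_j\beta_j)$, a highest bidder produces and pays its bid to the pool. Otherwise an outside account, drawn in proportion to stake, produces. In either case, the pool pays each outside account the signed amount $\theta_k(s_k-B_k)$, where $B_k$ indicates whether it produced.
\item[(P4)] Let $P$ be the pool's net receipts in (P3). List the members in a fixed order. Let $G_h$ be the expectation of $P$ when the prices and the first $h$ bids are as submitted, and the remaining bids are drawn afresh from those members' distributions. The $h$th member receives $G_h-G_{h-1}$. The remainder, $P-G_{|A|}+G_0$, is divided in proportion to inside stake.
\end{itemize}

The transfers sum to zero. Since $|P|\le M$ and $|G_h|\le M$, a member's inside transfer is at most $6M$ in absolute value. The net transfer to any set of outside accounts is at most $M$ in absolute value. Only holdings of at least $K$ are ever charged. So this is a protocol in the sense of Section~\ref{s:model}.

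It is also fair. A BP with stake at least $KL$ can keep all its coins in one outside account and submit $\theta$ for $L$ rounds. Then $\tau_i+\theta(B_i-x_i)=0$ in each round (in expectation, if $A$ is empty).

A BP is \emph{honest} if, as long as it is a member, it places all its stake inside and bids its value. If it ever ceases to be a member, it submits price zero.

\subsection{Bounding the Gains from Deviation}

Let $\bar x_1=\max\{z_1,x^*\}$, and let $\bar x_i=z_i$ for $i\ne1$.

\begin{theorem}[The Pool Preserves Shares]\label{t:upper}
The pool protocol has the following properties.
\begin{itemize}
\item[(a)] If all BPs are honest, then with probability $1-o(1)$ every block is produced by a BP of highest value, and $|x_{j,t}-z_j|\le N^{-1/4}$ for all $j$ and $t$.
\item[(b)] If all BPs other than $i$ are honest, then for every strategy of $i$, with probability $1-o(1)$,
\[
\sup_tx_{i,t}\le\bar x_i+3N^{-1/4},\qquad
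\limsup_t\frac{\pi_{i,t}}t\le\max\{\omega z_i,\mu_i\bar x_i\}+3MN^{-1/4}.
\]
\end{itemize}
\end{theorem}

In the rest of this section, $\E_t$ also conditions on step (P1) of round $t$.

\begin{lemma}[One Round]\label{l:round}
Suppose that all BPs other than $i$ are honest. Then each honest member $j$ has conditional expected income $x_{j,t}\,Q_A(y)/y$. If $i\notin A$, then $i$ has conditional expected income $\mu_ix_{i,t}$.
\end{lemma}

\begin{proof}
When the bids are independent draws from the $D_j$'s, outside account $k$ produces with probability $s_k$. Hence $G_0=Q_A(y)$ for all prices. The remainder in (P4) therefore has expectation $Q_A(y)$, whatever messages are submitted. An honest member's bid cancels its value when it produces. Its payment $G_h-G_{h-1}$ has mean zero, because its bid has law $D_j$ and is independent of all the other sealed messages. This proves the first claim.

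If $i\notin A$, then all members bid honestly, or $A$ is empty. Each account $k$ of $i$ then produces with probability $s_k$, independently of $i$'s value and prices. So the expected transfer to $i$ is zero, and its expected block revenue is $\mu_ix_{i,t}$.
\end{proof}

We also need a standard martingale estimate, proved in Appendix~\ref{a:ratio}.

\begin{lemma}[Ratio Lemma]\label{l:ratio}
Let $0\le U_t\le H_t$ be adapted processes with increments of size $O(1)$. Let $\sigma$ be a stopping time such that $H_t=\Omega(N+t)$ for $t=0$ and all $t<\sigma$. Put $d_t=\E_t[U_{t+1}-U_t-(U_t/H_t)(H_{t+1}-H_t)]$. Then with probability $1-O(N^{-1/2})$,
\[
\Big|\frac{U_t}{H_t}-\frac{U_0}{H_0}-\sum_{u<t}\frac{d_u}{H_u}\Big|\le N^{-1/4}\qquad\text{for all finite }t\le\sigma.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
For (a), let $\sigma$ be the first round in which $x_{j,t}<z_j/2$ for some $j$. For large $N$, we have $A=I$ and $y=1$ before $\sigma$. Total expected income is then $\omega$, and by Lemma~\ref{l:round} BP~$j$ expects $x_{j,t}\omega$ of it. So Lemma~\ref{l:ratio} applies to each pair $(\pi_j,\Pi)$ with $d_t=0$. It gives the stated bound up to and including $\sigma$, which forces $\sigma=\infty$.

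For (b), let $t_{\rm exit}$ be the round in which $i$ leaves $A$, or $\infty$ if it never does. Let $(\zeta,\bar t)$ be either $(z_i,t_{\rm exit})$ or, provided that $\bar x_i<1$, $(\bar x_i,\infty)$. We claim that in each case, with probability $1-o(1)$,
\begin{equation}\label{e:claim}
x_{i,t}\le\zeta+3N^{-1/4}\qquad\text{for all finite }t\le\bar t.
\end{equation}
Put $c=(1-\zeta)/4$. Let $\sigma$ be the earlier of $\bar t$ and the first round in which $x_{j,t}<cz_j$ for some $j\ne i$. For large $N$, every $j\ne i$ is a member before $\sigma$. We use Lemma~\ref{l:round} to compute $d_t$ for the pair $(\pi_i,\Pi)$ at a round $t<\sigma$.
\begin{itemize}
\item If $i\in A$, the others expect a total income of $(1-x_{i,t})Q_I(y)/y\ge(1-x_{i,t})\omega$. All BPs together expect at most $\omega$. Hence
\[
d_t\le(1-x_{i,t})\big(\E_t[\Pi_{t+1}-\Pi_t]-\omega\big)\le0.
\]
\item If $i\notin A$, then $y=1-x_{i,t}$ and
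\[
d_t=x_{i,t}\big(\mu_iy-Q_{I\setminus\{i\}}(y)\big).
\]
For $i=1$, this is nonpositive whenever $x_{1,t}\ge x^*$. For $i\ne1$ it is always nonpositive, since $Q_{I\setminus\{i\}}(y)\ge\mu_1y$.
\end{itemize}
Thus $d_t\le0$ whenever $t<\sigma$ and $x_{i,t}>\zeta$. Given $t\le\sigma$, let $s\le t$ be the last round with $x_{i,s}\le\zeta$. On the event of Lemma~\ref{l:ratio},
\[
x_{i,t}\le x_{i,s}+O(1/N)+2N^{-1/4}\le\zeta+3N^{-1/4}.
\]
Next apply Lemma~\ref{l:ratio} to $(\pi_j,\pi_{-i})$ for each $j\ne i$. Here $d_t=0$, because honest members expect incomes proportional to their stakes. So for $t\le\sigma$ and large $N$,
\[
x_{j,t}\ge\Big(\frac{z_j}{1-z_i}-N^{-1/4}\Big)\big(1-\zeta-3N^{-1/4}\big)\ge cz_j.
\]
Hence $\sigma=\bar t$, which proves~\eqref{e:claim}.

The bound on $\sup_tx_{i,t}$ is the second case of~\eqref{e:claim}, and is trivial if $\bar x_i=1$. If $i$ never leaves, the first case and $\limsup\Pi_t/t\le\omega$ give $\limsup\pi_{i,t}/t\le\omega(z_i+3N^{-1/4})$. If $i$ leaves, then its expected income in every later round is $\mu_ix_{i,t}$. The strong law for bounded martingale differences then gives $\limsup\pi_{i,t}/t\le\mu_i(\bar x_i+3N^{-1/4})$.
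\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}, sufficiency]
By Theorem~\ref{t:upper}(a), with probability $1-o(1)$ honest play keeps all shares within $o(1)$ of $z$ and has $\Pi_t/t\to\omega$. So it gives BP~$i$ a share payoff of at least $z_i-o(1)$ and a wealth payoff of at least $\omega z_i-o(1)$. If $z_1\ge x^*$, then $\bar x_i=z_i$ for all $i$. If $z_1\ge x^*\mu/\omega$, then $\mu_i\bar x_i\le\omega z_i$ for all $i$. Realized payoffs lie in $[0,M]$, so in each case Theorem~\ref{t:upper}(b) shows that no deviation gains more than $o(1)$ in the corresponding objective.
\end{proof}

\paragraph{Discussion.}
The pool needs one membership per BP at the start, although BPs may open any number of outside accounts. It also needs the $D_i$'s. If the BPs know them and each holds less than half the stake, the distributions can be set by an initial stake-weighted majority vote, with the lottery as the default. A lone deviator cannot change the result, and fairness does not depend on the adopted distributions being correct. Theorem~\ref{t:upper} provides one approximate equilibrium, against unilateral deviations. We do not determine what can be sustained against coalitions, with correlated values, or when the BPs do not know the distributions.

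\appendix

\section{Proof of Corollary~\ref{c:speed}}\label{a:speed}

Here $Q(y)=\mu_2y$, $x^*=1$ and $\xi_0=z_1$. The recursion~\eqref{e:bench} multiplies $a_t$ by $1+\mu_1/S_t$ and $b_t$ by $1+\mu_2/S_t$. Put $h_t=\sum_{u<t}1/S_u$. Since $\sum_uS_u^{-2}=O(1/N)$, we have, uniformly in $t$,
\begin{equation}\label{e:solve}
a_t=(1+O(1/N))\,a_0e^{\mu_1h_t},\qquad b_t=(1+O(1/N))\,b_0e^{\mu_2h_t}.
\end{equation}
Summing the recursion also gives
\begin{equation}\label{e:time}
t=\frac{a_t-a_0}{\mu_1}+\frac{b_t-b_0}{\mu_2}.
\end{equation}

\paragraph{Part (a).}
By~\eqref{e:solve}, $\xi_t$ increases to $1$, and its steps are $O(1/N)$. At the first round in which it reaches a given level $1-\eps+o(1)$, we therefore have $e^{(\mu_1-\mu_2)h_t}=(1+o(1))\lambda$. By~\eqref{e:solve} and~\eqref{e:time}, that round is $(1+o(1))T_\eps$. The first claim follows from Theorem~\ref{t:lower}(a), using the level $(1-\eps)/(1-\delta)$.

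Now consider the lottery with $\mu_2=\cdots=\mu_n$. The expected incomes of BP~1 and its rivals are exactly $\mu_1x_t$ and $\mu_2(1-x_t)$. By Azuma's inequality, with probability $1-o(1)$, for all $t$,
\[
\pi_{1,t}-a_t\le\sum_{u<t}\mu_1(x_u-\xi_u)+e_t,\qquad b_t-\pi_{-1,t}\le\sum_{u<t}\mu_2(x_u-\xi_u)+e_t.
\]
Put $\Delta_t=\max\{0,\,\pi_{1,t}-a_t,\,b_t-\pi_{-1,t}\}$, so that $x_t\le(a_t+\Delta_t)/S_t$. The recursion for $\Gamma_t$ in the proof of Theorem~\ref{t:lower}(a) applies unchanged and gives $x_t\le(1+\delta)\xi_t$ for all $t$. The second claim follows, using the level $(1-\eps)/(1+\delta)$.

\paragraph{Part (b).}
Let $H=N+\mu_1T$, which bounds both $\Pi_T$ and $S_T$. In equilibrium BP~1 does at least as well as under the strategy of Theorem~\ref{t:lower}. For either objective, this gives $\E x_{1,T}\ge(1-o(1))a_T/H$. By~\eqref{e:time} and then~\eqref{e:solve},
\[
H-a_T=b_0+\frac{b_T-b_0}{\gamma}\le\frac{b_T}{\gamma}\le(1+o(1))\,\frac{b_0}{\gamma}\Big(\frac H{a_0}\Big)^{\gamma}.
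\]
Divide by $H$ and substitute $a_0=z_1N$ and $b_0=(1-z_1)N$. \qed

\section{Proof of Lemma~\ref{l:ratio}}\label{a:ratio}

Let $Y_t=U_{t+1}-U_t-(U_t/H_t)(H_{t+1}-H_t)$, so that $Y_t=O(1)$ and $\E_tY_t=d_t$. For $t<\sigma$ and large $N$,
\[
\frac{U_{t+1}}{H_{t+1}}-\frac{U_t}{H_t}=\frac{Y_t}{H_{t+1}}=\frac{d_t}{H_t}+\frac{Y_t-d_t}{H_t}+O\big((N+t)^{-2}\big).
\]
The last terms sum to $O(1/N)$. The middle terms, stopped at $\sigma$, are martingale differences with total variance $O(1/N)$. By Doob's maximal inequality, all their partial sums are at most $N^{-1/4}/2$ in absolute value, except with probability $O(N^{-1/2})$. \qed

\end{document}
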